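# On the Limits of Identifiability in Switching Dynamical Systems: Quadratic Emissions and State-Dependent Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching Dynamical Systems (SDSs) with analytic Gaussian transitions are identifiable up to affine maps when the emission is piecewise linear and weakly injective. We determine how far piecewise linearity can be relaxed. In every latent dimension $m\ge3$, we construct two observationally equivalent SDSs whose emissions are quadratic diffeomorphisms and whose priors are not affinely related. One has diagonal linear mean dynamics, while the other has a feedback cycle in every affine coordinate system. We then prove matching positive results for almost everywhere injective emissions and arbitrary hidden switching. When some transition mean has a non-singular Jacobian, we obtain three exact thresholds. The dimension guarantees identifiability if and only if $m\le2$. A sparsity pattern for the transition precision guarantees it if and only if the pattern has at most one off-diagonal pair. For $m\ge3$, a lower bound on the rank of the natural parameters guarantees it if and only if the bound is at least $\binom m2+3$.

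## 1 Introduction

A switching dynamical system explains a time series by a latent state that moves according to one of finitely many hidden regimes. The fitted dynamics and causal graphs can be interpreted only if the data determine the latent state, at least up to an affine map. Balsells-Rodas et al. (2024) prove such a guarantee for a very flexible prior. The switching law is arbitrary, and both the mean and the covariance of each Gaussian transition are analytic functions of the previous state. In exchange, the emission must be piecewise linear.

Later work has kept one of these two features. The multi-lag theory of Balsells-Rodas et al. (2026a) allows state-dependent covariances and retains piecewise linear emissions. Balsells-Rodas et al. (2026b) allow smooth invertible emissions and require constant diagonal covariances. They also assume that some transition mean has a non-singular Jacobian, which rules out the classical counterexamples for static models. It is natural to hope that this assumption permits general emissions and general covariances together.

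In this work we show that it does not, and we locate the boundary exactly. Our contributions are as follows.

- We construct non-identifiable SDSs whose emissions are diffeomorphisms of degree two, in every dimension $m\ge3$ (Section 3.1). The construction accepts any switching law and any analytic mean dynamics.
- We prove affine identifiability under almost everywhere injective emissions if a non-degenerate regime has at most one conditionally correlated pair of innovations (Section 3.2). This covers state-dependent diagonal covariances and all covariances in dimension two. Every pattern with two pairs admits a counterexample.
- We find the optimal "sufficient variability" rank for non-degenerate Gaussian transitions, which is $\binom m2+3$ (Section 3.2). The usual exponential-family argument needs the full rank $\binom m2+2m$.

## 2 Background

### 2.1 Switching Dynamical Systems

Fix a length $T\ge2$. The regimes $s_{1:T}\in\{1,\dots,K\}^T$ have an arbitrary law. Given the regimes, $z_1\in\mathbb R^m$ is Gaussian with parameters determined by $s_1$. For $t\ge2$, the state $z_t$ given $z_{t-1}=u$ and $s_t=a$ has density
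$$g_a(\cdot\mid u)=\mathcal N\big(\mu_a(u),\Sigma_a(u)\big).$$
The maps $\mu_a$ and $\Sigma_a$ are real analytic, and all covariances are positive definite. Distinct regimes have distinct transition kernels and distinct initial laws. We write $\mathcal M$ for the resulting family of priors $p(z_{1:T})$, with $K$ finite but unspecified. This is the family $\mathcal M^T_{NL}$ of Balsells-Rodas et al. (2024) under their assumptions (a1)–(a2).

The observations are $x_t=f(z_t)+\epsilon_t$, where $f:\mathbb R^m\to\mathbb R^n$ is Borel. The noise is i.i.d. Gaussian with a known, possibly zero, covariance. For a map $h$ on $\mathbb R^m$, let $h_\#p$ denote the law of $(h(z_1),\dots,h(z_T))$.

Two SDSs $(p,f)$ and $(p',f')$ are *equivalent* if they give the same law to $x_{1:T}$. Gaussian characteristic functions have no zeros, so this means $f_\#p=f'_\#p'$. An emission is *a.e. injective* if it is injective outside a Lebesgue-null subset of $\mathbb R^m$.

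Theorem 3.5 of Balsells-Rodas et al. (2024) concerns equivalent SDSs with piecewise linear emissions. If the emissions are weakly injective, then $p'=A_\#p$ for an invertible affine map $A$. If they are continuous and injective, then also $f=f'\circ A$.

### 2.2 Conditions on the Transitions

A regime $a$ is *active at time $t$* if $P(s_t=a)>0$. It is *active* if this holds for some $t\ge2$.

**Definition 2.1.** An active regime $a$ is *non-degenerate* if $\det D\mu_a(u)\neq0$ for some $u$. A prior is non-degenerate if it has such a regime.

**Definition 2.2.** The *precision graph* of regime $a$ has vertices $1,\dots,m$. It has an edge $\{i,j\}$, $i\ne j$, whenever $(\Sigma_a(u)^{-1})_{ij}$ is not identically zero.

**Definition 2.3.** The *variability rank* $r(p)$ is the dimension of the linear span of the natural parameters $\big(\Sigma_a(u)^{-1}\mu_a(u),\,\Sigma_a(u)^{-1}\big)$, taken over all $u$ and all active $a$. It is at most $\binom m2+2m$.

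## 3 Limits of Identifiability for SDSs

### 3.1 Non-Identifiable Switching Dynamical Systems

Let $m\ge3$, identify $\mathbb R^2$ with $\mathbb C$, and write $z=(\xi,\eta)\in\mathbb R^{m-2}\times\mathbb C$. Define
$$f(\xi,\eta)=\big(\xi,(1+i\xi_1)\eta\big),\qquad f'(\xi,\eta)=\big(\xi,(1-i\xi_1)\eta\big).\tag{1}$$
Both maps are quadratic polynomials with analytic inverses. They satisfy $f=f'\circ h$, where
$$h(\xi,\eta)=\big(\xi,R(\xi_1)\eta\big),\qquad R(s)=\frac{1+is}{1-is}.$$
Thus $h$ rotates $\eta$ by the angle $2\arctan\xi_1$.

**Theorem 3.1.** *Let $m\ge3$. Fix any switching law and any pairwise distinct analytic maps $\mu_1,\dots,\mu_K$. There is a prior $p\in\mathcal M$ with this switching law and these means such that $p':=h_\#p$ also lies in $\mathcal M$, with means $h\circ\mu_a\circ h^{-1}$. Hence $(p,f)$ and $(p',f')$ are equivalent. The prior can be chosen to satisfy either of the following.*

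1. *Every precision graph of $p$ and $p'$ is contained in the path $\operatorname{Re}\eta-\xi_1-\operatorname{Im}\eta$.*
2. *$r(p)=\binom m2+2$, provided that some regime is non-degenerate.*

*In both cases, if $\mu_a(z)=\lambda_az$ with $0<\lambda_a<1$, then no affine map $A$ satisfies $p'=A_\#p$.*

The proof is in Appendix A.1. For $m=3$ and one regime, the example reads
$$\xi_t=\lambda\xi_{t-1}+e_t,\qquad \eta_t=c_t(1-i\xi_t)+\varepsilon_t,\qquad c_t=\frac{\lambda\eta_{t-1}}{1-i\lambda\xi_{t-1}},$$
with independent standard Gaussian $e_t\in\mathbb R$ and $\varepsilon_t\in\mathbb C$. Multiplication by $R(\xi_t)$ turns $1-i\xi_t$ into $1+i\xi_t$ and preserves the law of $\varepsilon_t$. Both descriptions are therefore conditionally Gaussian.

**Remark.** The two models disagree about causal structure. For $\mu_a(z)=\lambda_az$, the Jacobian graph of $p$ has only self-loops. The mean Jacobians of $p'$ have non-real eigenvalues whenever $\xi_1\ne0$, so no affine change of coordinates makes them triangular. The graph of $p'$ therefore contains a cycle through distinct variables in every affine coordinate system.

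The failure also survives weak heteroscedasticity. Replace $\xi_1$ by $\kappa\xi_1$ in (1), and suppose that the $\eta$-components of the means are bounded. The transition covariances in case 1 are then uniformly within $O(\kappa)$ of the identity, while $h$ remains non-affine.

A graph with two edges contains either a path on three vertices or two disjoint edges. The second case needs a different example, given in Appendix A.2.

**Proposition 3.2.** *For $m\ge4$, there are equivalent one-regime SDSs $(p,f)$ and $(p',f')$ with a.e. injective quadratic emissions such that:*

- *$p$ is non-degenerate, and its precision graph is contained in two disjoint edges;*
- *no affine map $A$ satisfies $p'=A_\#p$.*

The emissions in both results are also weakly injective in the sense of Balsells-Rodas et al. (2024, Def. 2.1). Piecewise linearity is the only hypothesis of their theorem that we have dropped.

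### 3.2 Identifiable Switching Dynamical Systems

The next theorem shows that the examples are extremal. It places no condition on the competing prior beyond membership of $\mathcal M$.

**Theorem 3.3.** *Let $(p,f)$ and $(p',f')$ be equivalent, with $p,p'\in\mathcal M$ and with a.e. injective emissions. Suppose that $p$ has a non-degenerate regime $a_*$ and that one of the following holds:*

- *(c1) the precision graph of $a_*$ has at most one edge;*
- *(c2) $m\ge3$ and $r(p)\ge\binom m2+3$.*

*Then:*

*(i) $p'=A_\#p$ for an invertible affine map $A$.*

*(ii) If $f$ and $f'$ are continuous and injective, $A$ can be chosen so that also $f=f'\circ A$.*

The proof has four steps.

1. The two latent spaces are related by a measurable map $h$. Although the regimes are hidden, $h$ agrees on a set of positive measure with an algebraic map $\varphi$ (Appendix B.2).
2. The map $\varphi$ has constant Jacobian determinant. Every transition log-density is a quadratic polynomial in both $z$ and $\varphi(z)$ (Appendix B.3).
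3. Under (c2), a dimension bound for systems of quadrics shows that $\varphi$ is affine. Under (c1), a fourth-order Taylor identity shows the same (Appendix C).
4. One affine piece identifies the prior. Continuity and injectivity force all pieces to agree (Appendix D).

Call a class of priors *identifiable* if conclusion (i) holds for every $p$ in the class, every $p'\in\mathcal M$, and all a.e. injective emissions that make the two models equivalent.

**Corollary 3.4.**

1. *The class of non-degenerate priors on $\mathbb R^m$ is identifiable if and only if $m\le2$.*
2. *The class of non-degenerate priors whose precision graphs lie in a given graph $G$ is identifiable if and only if $G$ has at most one edge.*
3. *For $m\ge3$, the class of non-degenerate priors with $r(p)\ge r$ is identifiable if and only if $r\ge\binom m2+3$.*

*Proof.* Theorem 3.3 gives sufficiency, since (c1) is automatic for $m\le2$. Theorem 3.1 with linear means gives necessity in parts 1 and 3. It also gives necessity in part 2 when $G$ has two adjacent edges, and Proposition 3.2 covers two disjoint edges. ∎

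### 3.3 Comparison with Existing Conditions

- **Piecewise linear emissions** (Balsells-Rodas et al., 2024; 2026a) need no restriction on the covariances. Theorem 3.1 shows that this fails for emissions of degree two.
- **Smooth emissions with hidden regimes** (Balsells-Rodas et al., 2026b) are treated under non-degeneracy, constant diagonal covariances, sticky switching and separation conditions. Of these, Theorem 3.3 keeps only non-degeneracy and weakens the covariance condition to (c1). Their model also allows recurrent switching and an unknown latent dimension, which we do not study.
- **Exponential-family arguments** (Khemakhem et al., 2020; Sorrenson et al., 2020; Kivva et al., 2022, Prop. G.2) give affine identifiability for full-covariance Gaussians when the conditioning variable is observed and the natural parameters have full rank. Under non-degeneracy, (c2) lowers the rank by $2m-3$, allows hidden regimes, and is optimal.
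- **Conditionally independent coordinates** (Yao et al., 2022) give component-wise identifiability when both models factorise and a variability condition holds. Condition (c1) gives the weaker affine conclusion, but against competitors with arbitrary covariances.

## 4 Related Work

Non-linear maps that preserve a single Gaussian are classical (Linnik & Eidlin, 1968), and position-dependent rotations are a standard source of counterexamples in non-linear ICA (Hyvärinen & Pajunen, 1999). In the other direction, Ghosh (1969) and Nabeya & Kariya (1986) give conditions under which a map that preserves normality across a family must be affine. Our map $h$ is a position-dependent rotation given by a Cayley transform. This choice of angle preserves normality for a family whose means fill $\mathbb R^m$.

For a single regime with additive Gaussian noise and bijective dynamics, González Laiz et al. (2025) prove affine identifiability under injective mixing. Tolle et al. (2026) treat smooth injective decoders in interventional state-space models with Gaussian transitions. We know of no earlier counterexample with non-degenerate Gaussian dynamics of the kind in Theorem 3.1, and no earlier form of the thresholds in Corollary 3.4.

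Our proof borrows several ideas. Comparing differences of log-densities follows Khemakhem et al. (2020). Continuing analytically from one affine piece, and then gluing the pieces, follows Kivva et al. (2022). The regimes are separated with a theorem of Ax (1971) and a standard argument from differential algebra (see Rosenlicht, 1972). Lemma C.1 is a tangent-space argument in the style of Terracini and may be known in the classical theory of quadrics, so we prove it directly.

## 5 Conclusion

General emissions and general state-dependent covariances cannot be combined without further conditions. For non-degenerate dynamics, one conditional correlation is always harmless, while two can make the prior and its causal graph unidentifiable. We also determined exactly how much variability restores identifiability.

Two questions remain open. The emissions in Proposition 3.2 are injective only almost everywhere, and we do not know whether disjoint edges admit a counterexample with continuous injective emissions. Our examples also preserve some latent coordinates, and we do not know whether every non-degenerate example must preserve a non-constant affine function.

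---

## A Proofs of the Counterexamples

Throughout the appendices, $\mathcal P$ is the space of real polynomials of degree at most two on $\mathbb R^m$. We use two standard facts. An analytic function on a connected open set vanishes identically if it vanishes on a set of positive measure. Distinct Gaussian densities are linearly independent (Yakowitz & Spragins, 1968).

### A.1 Proof of Theorem 3.1

**A family of Gaussians.** Take $(\xi^\circ,\eta^\circ)\in\mathbb R^m$, a matrix $\Lambda\succ0$ and $\tau>0$, and put $c=\eta^\circ/(1-i\xi_1^\circ)$. Let $G^\mp$ be the law of $(\xi,\eta)$, where
$$\xi\sim\mathcal N(\xi^\circ,\Lambda),\qquad\eta=c(1\mp i\xi_1)+\tau\varepsilon,$$
and $\varepsilon$ is an independent standard Gaussian on $\mathbb R^2$. Both laws are non-singular Gaussians, and their parameters depend analytically on $(\xi^\circ,\eta^\circ,\Lambda,\tau)$. The mean of $G^-$ is $(\xi^\circ,\eta^\circ)$, and that of $G^+$ is $h(\xi^\circ,\eta^\circ)$.

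Under $G^-$,
$$R(\xi_1)\eta=c(1+i\xi_1)+\tau R(\xi_1)\varepsilon.$$
Since $|R|=1$, the variable $R(\xi_1)\varepsilon$ is standard Gaussian and independent of $\xi$. Hence $h$ carries $G^-$ to $G^+$.

**The priors.** Let $g_a(\cdot\mid u)$ be the law $G^-$ with mean $\mu_a(u)$ and with analytic parameters $\Lambda_a(u),\tau_a(u)$. Take distinct laws of the form $G^-$ as initial distributions. This defines $p\in\mathcal M$.

Under $h_\#p$, the transition from $u'$ is the law $G^+$ with the parameters evaluated at $h^{-1}(u')$. These are analytic in $u'$, and distinct regimes remain distinct because $h$ is bijective. So $p'\in\mathcal M$, with the stated means. Finally, $f'_\#p'=(f'\circ h)_\#p=f_\#p$.

**Case 1.** Take $\Lambda_a=I$ and $\tau_a=1$. We have
$$|\eta-c(1\mp i\xi_1)|^2=|\eta|^2-2\operatorname{Re}\big(\bar c(1\pm i\xi_1)\eta\big)+|c|^2(1+\xi_1^2).\tag{2}$$
The only mixed monomials in the log-density are therefore $\xi_1\operatorname{Re}\eta$ and $\xi_1\operatorname{Im}\eta$.

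**Case 2.** By (2), the log-density of every $G^-$ lies in
$$W=\{\text{polynomials of degree}\le2\text{ in }\xi\}\oplus\mathbb R|\eta|^2\oplus\{\operatorname{Re}(\bar c(1+i\xi_1)\eta):c\in\mathbb C\}.$$
This space has dimension $\binom m2+3$. Conversely, completing the square with (2) shows that every element of $W$ with negative definite Hessian is such a log-density, up to a constant. The natural parameters of the laws $G^-$ thus form an open subset of a vector space of dimension $\binom m2+2$. In particular, $r(p)\le\binom m2+2$.

If regime $a$ is non-degenerate, the image of $\mu_a$ contains a non-empty open set $O$. The laws $G^-$ with mean in $O$ still give an open set of natural parameters, so this set contains a basis. After a small perturbation, the basis elements have distinct means $\mu_a(u_j)$. Choose polynomial maps $\log\Lambda_a$ and $\log\tau_a$ that take the required values at the points $u_j$. Then $r(p)=\binom m2+2$.

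**Inequivalence.** For $\mu_a(z)=\lambda_az$,
$$\mu'_a(\xi,\eta)=\big(\lambda_a\xi,\ \lambda_ae^{i\vartheta}\eta\big),\qquad\vartheta=2\arctan(\lambda_a\xi_1)-2\arctan\xi_1 .$$
If $\xi_1\ne0$, then $0<|\vartheta|<\pi$, and the Jacobian has the non-real eigenvalues $\lambda_ae^{\pm i\vartheta}$.

Suppose that $p'=A_\#p$ with $A$ affine, and let $b$ be active at a time $t\ge2$. Compare the two conditional Gaussian mixtures at time $t$. For each $u$, we get $\mu'_b(Au)=A(\lambda_au)$ for some $a$. One index $a$ works on a set of positive measure, and hence everywhere. The Jacobian of $\mu_b'$ is then $\lambda_aI$, a contradiction. ∎

### A.2 Proof of Proposition 3.2

Write $z=(\xi,\eta,\chi)\in\mathbb C\times\mathbb C\times\mathbb R^{m-4}$, and set
$$f(z)=(\xi,\xi\eta,\chi),\qquad f'(z)=(\xi,\bar\xi\eta,\chi),\qquad h(z)=(\xi,\eta\,\xi/\bar\xi,\chi).$$
On $\{\xi\ne0\}$, both emissions are injective and $f=f'\circ h$.

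For parameters $(\xi^\circ,c,\chi^\circ)$ with $|c|<1$, let $G$ be the Gaussian
$$\xi=\xi^\circ+(1-|c|^2)^{-1/2}\varepsilon_1,\qquad\eta=c\bar\xi+\varepsilon_2,\qquad\chi=\chi^\circ+\varepsilon_3,$$
with independent standard Gaussian $\varepsilon_j$. Define $G'$ in the same way with $c\xi$ in place of $c\bar\xi$. As in A.1, $h$ carries $G$ to $G'$. If $\xi^\circ\ne0$, it also maps the mean of $G$ to the mean of $G'$.

In the coordinates $y_\pm=(\xi\pm\eta)/\sqrt2$, the quadratic part of $-2\log G$ is
$$|\xi|^2+|\eta|^2-2\operatorname{Re}(\bar c\,\xi\eta)+|\chi|^2=|y_+|^2+|y_-|^2-\operatorname{Re}\big(\bar c(y_+^2-y_-^2)\big)+|\chi|^2 .$$
In these coordinates the precision graph is contained in two disjoint edges.

Let $\Phi(w)=w/\sqrt{1+|w|^2}$, an analytic diffeomorphism from $\mathbb C$ onto the unit disc. Put $C(\xi,w)=\Phi(w+L(\xi))$, where the complex affine function $L$ is chosen so that
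$$C\big(1-i,\tfrac{1-i}2\big)=\tfrac12,\qquad C\big(1,\tfrac12\big)=\tfrac1{2(1-i)} .$$
Let $\Theta(\xi,w,\chi)=(\xi+i,\,C(\xi,w),\,\chi)$. Define the two priors as follows.

- Under $p$, the transition from $u$ is $G$ with parameters $\Theta(f(u))$.
- Under $p'$, the transition from $u'$ is $G'$ with parameters $\Theta(f'(u'))$.
- The initial laws are $G$ and $G'$, respectively, with parameters $\big(1-i,\frac1{2(1+i)},0\big)$.

Both priors lie in $\mathcal M$, and $p'=h_\#p$. The models are therefore equivalent. The mean map of $p$ is
$$\mu(\xi,\eta,\chi)=\big(\xi+i,\ C(\xi,\xi\eta)\,\overline{(\xi+i)},\ \chi\big).$$
Its Jacobian is block triangular and is non-singular for $\xi\notin\{0,-i\}$.

Put $z^{(k)}=(1+ik,\frac12,0)$. The initial mean is $z^{(-1)}$, and $\mu(z^{(k)})=z^{(k+1)}$ for $k=-1,0$. If $p'=A_\#p$ with $A$ affine, then $A$ matches the initial means and satisfies $A\circ\mu=\mu'\circ A$. It follows that $Az^{(k)}=h(z^{(k)})$ for $k=-1,0,1$.

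Now $z^{(0)}$ is the midpoint of $z^{(-1)}$ and $z^{(1)}$. The $\eta$-coordinates of the three images are $-i/2$, $1/2$ and $i/2$, so the midpoint is not preserved. Hence $A$ cannot be affine. ∎

## B Separating the Regimes

From now on, we assume the hypotheses of Theorem 3.3. Fix $u_*$ with $D\mu_{a_*}(u_*)$ invertible, and put $z_*=\mu_{a_*}(u_*)$. Define a quadratic map $\psi:\mathbb R^m\to\mathbb R^m$ by
$$\psi_j(z)=\partial_{u_j}\log g_{a_*}(z\mid u)\big|_{u=u_*}.$$
Then $\nabla\psi_j(z_*)=\Sigma_{a_*}(u_*)^{-1}\partial_j\mu_{a_*}(u_*)$, so $D\psi(z_*)$ is invertible.

### B.1 Preliminaries

We use the following consequence of Ax (1971, Theorem 3).

**Ax's theorem.** *Let $k_1,\dots,k_N$, $N\ge1$, be analytic functions on a connected open set that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(k_1,\dots,k_N,e^{k_1},\dots,e^{k_N})$ has transcendence degree at least $N+1$ over $\mathbb R$.*

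Call a function of $z$ *algebraic* if it is algebraic over $\mathbb R(z)$. If $k$ is analytic and both $k$ and $e^k$ are algebraic, then $k$ is constant. To see this, restrict to a generic line and take $N=1$.

**Lemma B.1.** *Let $\mathbb F$ be a field of quotients of analytic functions on a connected open set. Assume that it contains $\mathbb R$ and is closed under partial derivatives. For analytic $k,k'\in\mathbb F$, write $k\sim k'$ if $e^{k-k'}\in\mathbb F$. If $\sum_jc_je^{k_j}=0$ with all $c_j\in\mathbb F$ and analytic $k_j\in\mathbb F$, then the sum over each equivalence class vanishes.*

*Proof.* Each class contributes one term of the form $ce^k$ with $c\in\mathbb F$. So suppose that there is a non-trivial relation among inequivalent exponents, and take a shortest one. Write it as $1+\sum_{j\ge2}c_je^{k_j-k_1}=0$. Every partial derivative gives a shorter relation, which must be trivial. Thus $c_2e^{k_2-k_1}$ is a non-zero constant, and $k_2\sim k_1$. This is a contradiction. ∎

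Next we construct the map between the latent spaces. Let $\rho,\rho'$ be the densities of $z_1$ under $p,p'$, and let $p_t,p'_t$ be the densities of $z_{1:t}$. All of them are positive and analytic.

Restrict $f$ and $f'$ to Borel sets of full measure on which they are injective. By the Lusin–Souslin theorem (Kechris, 1995, §15.A), the images are Borel and the inverses are Borel. The common law of $f(z_1)$ and $f'(z_1')$ is carried by the intersection of these images. Hence $h=f'^{-1}\circ f$ is a Borel isomorphism between two sets of full measure, and $h_\#p=p'$.

In particular, $h$ carries $\rho$ to $\rho'$, so $h$ and $h^{-1}$ preserve null sets. Radon–Nikodym derivatives are transported by isomorphisms. Therefore, for each $t\le T$ and almost every $z_{1:t}$,
$$p_t(z_{1:t})\prod_{j=1}^t\rho'(z'_j)=p'_t(z'_{1:t})\prod_{j=1}^t\rho(z_j),\qquad z_j'=h(z_j).\tag{3}$$
For $t\ge2$ we also have
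$$p_t(z_{1:t})=\sum_aw_a(z_{1:t-1})\,g_a(z_t\mid z_{t-1}),$$
where the sum is over the regimes active at time $t$, and each $w_a$ is positive and analytic. The same holds for $p'$.

### B.2 An Algebraic Piece

**Lemma B.2.** *Let $S$ be a Borel set of positive measure in the domain of $h$. There are a ball $B$ and an analytic diffeomorphism $\varphi:B\to\varphi(B)$ with algebraic components such that $h=\varphi$ on a subset of $S\cap B$ of positive measure.*

*Proof.* **Step 1: an analytic form of (3).** For a connected analytic submanifold $M\subset\mathbb R^{2m}$, put $S_M=\{z\in S:(z,h(z))\in M\}$. Choose $M$ of least dimension such that $S_M$ has positive measure. After shrinking $M$, we may identify it with a coordinate ball.

Suppose that an analytic function $F$ on $M$ vanishes at $(z,h(z))$ for a set of $z\in S_M$ of positive measure. Then $F\equiv0$. Otherwise its zeros would be covered by the hypersurfaces $\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne0\}$. These have countably many components, one of which would contradict the minimality of $M$.

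Fix $t\ge2$ at which $a_*$ is active. Apply the last observation and Fubini's theorem to (3), one variable at a time. This shows that (3) holds for all points $((z_j,z'_j))_{j\le t}$ of $M^t$.

Write such a point as $(\theta,\omega)\in M^{t-1}\times M$. Let $(u,u')$ be the last block of $\theta$, and let $\omega=(z,z')$. The identity becomes
$$\sum_a\alpha_a(\theta)\rho'(z')\,g_a(z\mid u)=\sum_b\alpha'_b(\theta)\rho(z)\,g'_b(z'\mid u'),\tag{4}$$
with positive analytic functions $\alpha_a,\alpha_b'$.

**Step 2: matching one regime.** Let $\mathcal R$ be the ring of finite sums of products $\alpha(\theta)\beta(\omega)$ of analytic functions. It contains the coefficients in (4) and all the log-densities. Apply Lemma B.1 to its field of fractions.

The terms on the left of (4) are positive, so the class of $\log g_{a_*}$ must contain an exponent from the right. Thus, for some $b$, the function
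$$k(\theta,\omega)=\log g_{a_*}(z\mid u)-\log g'_b(z'\mid u')$$
satisfies $e^k=P/Q$ with $P,Q\in\mathcal R$.

Let $\mathbb L$ be the field generated over $\mathbb R$ by the finitely many functions of $\omega$ that occur in $k$, $P$ and $Q$. Choose a ball of values of $\theta$ on which $Q(\theta,\cdot)\not\equiv0$. For these $\theta$, both $k(\theta,\cdot)$ and $e^{k(\theta,\cdot)}$ lie in $\mathbb L$, which has finite transcendence degree. By Ax's theorem, the functions $k(\theta,\cdot)$ span a finite-dimensional $\mathbb Q$-vector space modulo constants. This space is countable.

For fixed $\omega,\tilde\omega$, the continuous function $\theta\mapsto k(\theta,\omega)-k(\theta,\tilde\omega)$ therefore takes countably many values on the ball. So it is constant there, and by analyticity it is constant everywhere. Equivalently, $k(\theta,\cdot)-k(\tilde\theta,\cdot)$ is constant for all $\theta,\tilde\theta$.

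**Step 3: quadratic equations for $h$.** Let $W_M$ be the space of $q\in\mathcal P$ such that $q=q'\circ h$ on $S_M$ for some $q'\in\mathcal P$. By Step 2,
$$\log g_{a_*}(\cdot\mid u)-\log g_{a_*}(\cdot\mid\tilde u)\in W_M\qquad\text{for all }u,\tilde u\in S_M .$$
By analyticity in $u$, this holds for every $u\in\mathbb R^m$. Differentiating at $u_*$ gives $\psi_j\in W_M$. So $\psi=\psi'\circ h$ on $S_M$ for some quadratic map $\psi'$.

Since $\det D\psi\not\equiv0$, the set $\psi(S_M)$ has positive measure. Sard's theorem then gives $\det D\psi'\not\equiv0$. As $h^{-1}$ preserves null sets, both determinants are non-zero at almost every point $(z,h(z))$.

Where both are non-zero, the set $\{\psi(z)=\psi'(z')\}$ is covered by countably many graphs of analytic diffeomorphisms $\varphi$ on balls. One of them agrees with $h$ on a subset of $S_M$ of positive measure.

Finally, the components of $\psi'$ are algebraically independent, so each coordinate $z'_j$ is algebraic over $\mathbb R(\psi'(z'))$. The components of $\psi$ are also algebraically independent. Substituting $\psi'\circ\varphi=\psi$ therefore shows that $\varphi$ is algebraic. ∎

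### B.3 Matching All Regimes

For $\varphi$ as in Lemma B.2, define
$$W(\varphi)=\{q\in\mathcal P:\ q=q'\circ\varphi\text{ on }B\text{ for some }q'\in\mathcal P\}.$$
The partner $q'$ is unique and depends linearly on $q$.

**Lemma B.3.** *The determinant $\det D\varphi$ is a non-zero constant, and $\log g_a(\cdot\mid u)\in W(\varphi)$ for every active regime $a$ and every $u$.*

*Proof.* Let $S_0\subset B$ be a set of positive measure on which $h=\varphi$. Since $h$ carries $\rho$ to $\rho'$, a change of variables gives
$$\rho=(\rho'\circ\varphi)\,|\det D\varphi|\qquad\text{a.e. on }S_0.\tag{5}$$
Divide (3) at time $t\ge2$ by (3) at time $t-1$, and use (5). For almost every history $z_{1:t-1}$,
$$p(z\mid z_{1:t-1})=|\det D\varphi(z)|\;p'\big(\varphi(z)\mid h(z_1),\dots,h(z_{t-1})\big).\tag{6}$$
This holds for almost every $z\in S_0$, and hence for all $z\in B$ by analyticity.

Both sides are sums of exponentials of algebraic functions, with positive algebraic coefficients. Apply Lemma B.1 to the field of algebraic quotients of analytic functions on $B$. Two exponents are now equivalent exactly when they differ by a constant.

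Let $a$ be active at time $t$, and put $u=z_{t-1}$. The class of $\log g_a(\cdot\mid u)$ contributes a positive multiple of $g_a(\cdot\mid u)$ to the left of (6). So it must contain some $\log g'_b(\varphi(\cdot)\mid h(u))$, which shows that $\log g_a(\cdot\mid u)\in W(\varphi)$. Its contribution to the right is a constant multiple of $|\det D\varphi|\,g_a(\cdot\mid u)$. Hence $\det D\varphi$ is constant.

The membership holds for almost every $u$. It extends to all $u$ because $W(\varphi)$ is closed. ∎

## C Rigidity

We now show that $\varphi$ is affine. At any point, affine changes of coordinates give the normalisation
$$\varphi(0)=0,\qquad D\varphi(0)=I,\qquad\det D\varphi\equiv1.\tag{7}$$
Under (7), $q$ and $q'$ have the same value and gradient at $0$. If this gradient is zero, their Hessians also agree, and so $q'=q$.

### C.1 Rigidity under (c2)

**Lemma C.1.** *Let $U$ be a vector space of symmetric bilinear forms on $\mathbb R^d$. Let $v\not\equiv0$ be an analytic map from a ball in $\mathbb R^d$ to $\mathbb R^d$, with $Q(w,v(w))=0$ for all $Q\in U$ and all $w$ in the ball.*

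*(a) We have $\dim U\le\binom d2$.*

*(b) If $d\ge3$ and the values of $v$ span a space of dimension at least two, then $\dim U\le\binom{d-1}2+1$.*

*Proof.* If $v(w)$ and $w$ are always linearly dependent, then $Q(w,w)=0$ on an open set, so $U=0$. Otherwise, choose $w_1$ such that $w_1$ and $v_1=v(w_1)$ span a plane $E$.

The map $Q\mapsto Q(w_1,\cdot)$ sends $U$ into the annihilator of $v_1$, which has dimension $d-1$. Let $U_1$ be its kernel. Differentiating the hypothesis at $w_1$ in a direction $y$ gives
$$Q(y,v_1)+Q(w_1,Dv(w_1)y)=0 .$$
So each $Q\in U_1$ annihilates both $w_1$ and $v_1$, and $U_1$ is a space of forms on $\mathbb R^d/E$. Therefore
$$\dim U\le d-1+\binom{d-1}2=\binom d2,$$
which proves (a).

For (b), we can choose $w_1$ so that $E$ does not contain all values of $v$. This is automatic if the values span more than a plane. If they span a plane, take $w_1$ outside it, which is possible since $d\ge3$.

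Pick $w_2$ with $v(w_2)\notin E$, and restrict $v$ to an affine slice through $w_2$ that is complementary to $E$. Modulo $E$, this restriction satisfies the hypotheses of (a) for $U_1$ in dimension $d-2$. Hence
$$\dim U\le d-1+\binom{d-2}2=\binom{d-1}2+1.\qquad∎$$

**Proposition C.2.** *Under (c2), $\varphi$ is affine.*

*Proof.* By Lemma B.3, $\dim W(\varphi)\ge r(p)+1\ge\binom m2+4$. Normalise as in (7), and let $U\subset W(\varphi)$ consist of the polynomials whose value and gradient vanish at $0$. Then
$$\dim U\ge\binom m2+4-(m+1)=\binom{m-1}2+2 .$$
Each $Q\in U$ equals its partner, so $Q(\varphi(z))=Q(z)$. In bilinear form, this reads
$$Q\big(\varphi(z)+z,\ \varphi(z)-z\big)=0 .$$
Near $0$, we may use $w=\varphi(z)+z$ as a coordinate. By Lemma C.1(b), the values of $\varphi(z)-z$ lie on a line. Thus $\varphi(z)=z+\ell(z)e$ for a fixed vector $e\ne0$ and an analytic function $\ell$. The determinant condition in (7) gives $\partial_e\ell=0$.

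Let $q\in W(\varphi)$ be a Gaussian log-density. Differentiating $q(z)=q'(z+\ell(z)e)$ along $e$ gives
$$\partial_eq(z)=\partial_eq'(z)+\ell(z)\,\partial_e^2q' .$$
Differentiating once more gives $\partial_e^2q'=\partial_e^2q$, which is a non-zero constant. The displayed equation then shows that $\ell$ is affine. So $\varphi$ is affine near $0$, and hence on $B$. ∎

### C.2 Rigidity under (c1)

**Proposition C.3.** *Under (c1), $\varphi$ is affine.*

*Proof.* For $m=1$, this follows from Lemma B.3. Let $m\ge2$, and order the coordinates so that the only possible edge is $\{1,2\}$.

Let $V\subset W(\varphi)$ be the span of the constants and the functions $\log g_{a_*}(\cdot\mid u)$. It contains every $\psi_j$. Call a symmetric matrix *admissible* if its only non-zero entries lie on the diagonal or in positions $(1,2)$ and $(2,1)$. All Hessians of elements of $V$ are admissible.

**Step 1: $\varphi$ is rational.** Put $q_0=-\log g_{a_*}(\cdot\mid u_*)$. When $D\psi(z)$ is invertible, there are unique coefficients $c_j(z)$ such that
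$$Q_z=q_0-\sum_jc_j(z)\psi_j\in V$$
has a critical point at $z$. These coefficients are rational in $z$ and vanish at $z_*$. The Hessian of $Q_z$ is therefore positive definite for $z$ near $z_*$. It is non-singular for $z$ outside a proper algebraic set.

For such $z\in B$, the partner $Q_z'=q_0'-\sum_jc_j(z)\psi_j'$ has a non-degenerate critical point at $\varphi(z)$. Hence
$$\varphi(z)=-(\nabla^2Q'_z)^{-1}\nabla Q'_z(0),$$
which is rational in $z$.

Extend $\varphi$ by this formula. The identities $q=q'\circ\varphi$ and the constant determinant persist wherever the denominators are non-zero. It now suffices to prove that $D^2\varphi(z_0)=0$ at every such point $z_0$ close to $z_*$.

**Step 2: a Taylor identity.** Translate $z_0$ to $0$. Apply a linear change of coordinates that turns $Q_{z_0}-Q_{z_0}(z_0)$ into $|z|^2$. This change can be taken block diagonal, so it preserves admissibility. Then change coordinates in the target to obtain (7).

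Since $D\psi(z_0)$ is invertible, $V$ contains polynomials $z_i+z^\top S_iz$ with admissible $S_i$, for $i=1,\dots,m$. Write their partners as $z_i+z^\top S_i'z$. Expand
$$\varphi(z)=z+\varphi_2(z)+\varphi_3(z)+O(|z|^4),\qquad\varphi_{2,i}(z)=z^\top N_iz,$$
where the $N_i$ are symmetric and $\varphi_3$ is cubic.

The polynomial $|z|^2$ equals its partner, so $|\varphi(z)|^2=|z|^2$. The terms of degree three and four give
$$z\cdot\varphi_2=0,\qquad2z\cdot\varphi_3+|\varphi_2|^2=0.\tag{8}$$
The terms of degree two and three in $z_i+z^\top S_iz=\varphi_i+\varphi^\top S'_i\varphi$ give
$$S_i'=S_i-N_i,\qquad\varphi_{3,i}=-2z^\top S'_i\varphi_2.\tag{9}$$
Differentiating the first identity of (8) in the direction $\varphi_2(z)$ gives $\sum_iz_i\,z^\top N_i\varphi_2=-\frac12|\varphi_2|^2$. Combining this with (8) and (9),
$$|\varphi_2|^2=4\sum_iz_i\,z^\top S_i'\varphi_2=4\sum_iz_i\,z^\top S_i\varphi_2+2|\varphi_2|^2 .$$
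Therefore
$$|\varphi_2(z)|^2=-4\sum_iz_i\,z^\top S_i\,\varphi_2(z).\tag{10}$$

The first identity of (8) also says that
$$(N_i)_{jk}+(N_j)_{ki}+(N_k)_{ij}=0\qquad\text{for all }i,j,k.\tag{11}$$
The linear term of $\det D\varphi=1$ gives $\sum_i(N_i)_{ik}=0$. Together with (11), this yields $\operatorname{tr}N_k=0$ for every $k$.

**Step 3: the admissible entries of each $N_k$ vanish.** For $j\ge3$, put $z=e_j$ in (10). The right side is $-4(S_j)_{jj}\,\varphi_{2,j}(e_j)$, which is zero by (8). Hence $(N_k)_{jj}=0$ for all $k$ and all $j\ge3$.

By (11), $(N_1)_{11}=(N_2)_{22}=0$. The zero traces then give $(N_1)_{22}=(N_2)_{11}=0$. Applying (11) again gives $(N_1)_{12}=(N_2)_{12}=0$.

Thus the first two components of $\varphi_2$ vanish on $E=\operatorname{span}(e_1,e_2)$. For $z\in E$ we have $S_iz\in E$, so the right side of (10) is zero. Hence $\varphi_2=0$ on $E$. We conclude that $\operatorname{tr}(SN_k)=0$ for every $k$ and every admissible $S$.

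**Step 4: averaging.** Take expectations in (10) with $z\sim\mathcal N(0,I)$. Since $\operatorname{tr}N_k=0$, we have $\mathbb E[z_iz_j\,\varphi_{2,k}(z)]=2(N_k)_{ij}$. By the symmetry of $S_i$ and by (11),
$$\mathbb E|\varphi_2|^2=-4\sum_{i,j,k}(S_i)_{jk}\big[(N_k)_{ij}+(N_j)_{ik}\big]=4\sum_i\operatorname{tr}(S_iN_i)=0 .$$
So $\varphi_2=0$, that is, $D^2\varphi(z_0)=0$. ∎

## D Concluding the Proof of Theorem 3.3

Call an invertible affine map a *piece* if it agrees with $h$ on a set of positive measure. By Lemma B.2 and Propositions C.2 and C.3, every Borel set of positive measure has a subset of positive measure on which $h$ agrees with a piece.

**Proof of (i).** Let $A$ be a piece that agrees with $h$ on $S_0$. By (3) and (5),
$$p(z_{1:T})=|\det DA|^T\,p'(Az_1,\dots,Az_T)$$
almost everywhere on $S_0^T$. Both sides are analytic, so they agree everywhere. Hence $p'=A_\#p$.

**Proof of (ii).** Fix a time $t\ge2$ at which $a_*$ is active. Let $\Gamma$ be the group of invertible affine maps that preserve the conditional law $p(\cdot\mid z_{1:t-1})$ for every history.

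This group is finite. An element $\gamma\in\Gamma$ permutes the distinct Gaussian components of each conditional law. So, for each $u$, we have $\gamma(\mu_{a_*}(u))=\mu_b(u)$ for some $b$. By analyticity, one index $b$ works for all $u$. The image of $\mu_{a_*}$ has non-empty interior, so $b$ determines $\gamma$. Thus $|\Gamma|\le K$.

Fix a piece $A_1$. For any piece, (6) extends analytically to all $z\in\mathbb R^m$. Comparing another piece $A_2$ with $A_1$ shows that $A_1^{-1}A_2$ preserves $p(\cdot\mid z_{1:t-1})$ for almost every history. By continuity it does so for every history, so it lies in $\Gamma$. It follows that the closed sets
$$C_\gamma=\{z:f(z)=f'(A_1\gamma z)\},\qquad\gamma\in\Gamma,$$
cover almost all of $\mathbb R^m$. Being finite in number, they cover all of it.

Since $f'$ is injective, $C_\gamma\cap C_\delta\subset\{z:\gamma z=\delta z\}$. Let $Y$ be the union of these proper affine subspaces over $\gamma\ne\delta$. Each point outside $Y$ lies in exactly one $C_\gamma$, and this index is locally constant.

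Suppose that two different indices occur. Join two points with different indices by a generic segment. Along it, the index changes from $\gamma$ to some $\delta\ne\gamma$ at a point near which $Y$ is a single hyperplane. Near that point, the hyperplane lies in $C_\gamma\cap C_\delta$. So $\sigma=\gamma^{-1}\delta$ fixes it pointwise.

The map $\sigma$ has finite order and is not the identity, so it exchanges the two sides of the hyperplane. For $z$ on the $\delta$-side and close to the crossing point,
$$f(\sigma z)=f'(A_1\gamma\sigma z)=f'(A_1\delta z)=f(z).$$
This contradicts the injectivity of $f$.

Therefore a single index $\gamma$ occurs outside $Y$. With $A=A_1\gamma$, continuity gives $f=f'\circ A$ everywhere. Since $f'$ is injective, $h=A$ almost everywhere, and so $p'=A_\#p$. ∎
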